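# On Quota Thresholds for Equilibrium Under Social Coalition Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a resource selection game (RSG) each agent picks a resource and pays a cost that strictly increases with its load. An allocation is an equilibrium if no viable coalition can help one of its members without hurting another. Caskurlu, Ekici and Kizilkaya showed that laminar and contiguous coalition structures admit an equilibrium when the resources are identical, but not in general. We ask how unequal the resources may be. We measure a resource by its *quota*, the largest load at which its cost does not exceed the min-max cost of the game.

Our main result determines exactly which sets of positive quotas guarantee an allocation that is at once Pareto efficient, a Nash equilibrium and a partition equilibrium. The guarantee fails if and only if the set contains numbers with $z<y\le 2z-2$ and $x(y-z)\ge z(y-1)$. In particular, it holds for quotas in $[z,2z+1]$, and for every $z\ge4$ it fails for quotas in $[z,2z+2]$. We also prove that an RSG without a laminar equilibrium needs three distinct positive quotas, and hence three distinct cost functions. Finally, we characterize the RSGs in which every contiguous structure admits an equilibrium.

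## 1 Introduction

Whether a game has an equilibrium depends on who may deviate together. Resource selection games (RSGs) always have a Nash equilibrium. Yet with only three agents and two identical resources, every allocation lets some coalition become better off in the Pareto sense. This led Feldman and Tennenholtz [5] to restrict the set of viable coalitions. Their notion and its later extensions are as follows.

- **Partition equilibrium:** The viable coalitions partition the agents. Anshelevich, Caskurlu and Hate [1] proved that every RSG has such an equilibrium that is also a Nash equilibrium. Hoefer et al. [6] gave a shorter proof of a more general theorem.
- **Laminar equilibrium:** The viable coalitions form a hierarchy. Caskurlu, Ekici and Kizilkaya [2] proved existence for two resources and for identical resources. They refuted it in general with a game of 14052 agents and 2001 resources.
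- **Efficient partition equilibrium:** This is our name for the laminar case used in that counterexample. The viable coalitions are the singletons, the parts of a partition and the grand coalition. An equilibrium is thus a Pareto efficient Nash equilibrium that is also a partition equilibrium.
- **Contiguous and centralized equilibrium:** The viable coalitions are intervals of a line, or disks centered at agents in the plane. With identical resources the former always exists and the latter need not [2].

Later work studied the complexity of deciding existence [3]. It also obtained efficient partition equilibria for identical resources with restricted access [4], noting that three different cost functions suffice for failure.

These results leave a wide gap between identical resources and the counterexample of [2]. We study this gap through the *quotas* of the resources. The quota of a resource is the number of agents it can serve without exceeding the least achievable maximum cost. Identical resources have a single quota, while the counterexample has quotas 7, 8 and 53.

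A set $Q$ of positive integers *guarantees* an equilibrium notion if every RSG whose positive quotas lie in $Q$ has an equilibrium for every coalition structure of that kind. Two patterns in $Q$ turn out to matter.

- A **close pair** is a pair $(z,y)$ with $z<y\le 2z-2$.
- A **critical triple** is a triple $(z,y,x)$ such that $(z,y)$ is a close pair and $x(y-z)\ge z(y-1)$.

**We prove the following:**

- In Section 3.1, we construct for every critical triple an RSG with these three quotas and no efficient partition equilibrium (Theorem 5). The construction cannot be improved: if the positive quotas contain no critical triple, an efficient partition equilibrium exists (Theorem 6). This gives a sharp threshold at a factor of about two between the largest and the smallest positive quota (Corollary 7).
- In Section 3.2, we prove that a laminar equilibrium exists whenever there are at most two distinct positive quotas (Theorem 8). This contains both laminar existence results of [2], and it shows that no counterexample can have fewer than three cost functions. We also determine which infinite sets guarantee laminar equilibrium (Corollary 9).
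- In Section 3.3, we characterize the RSGs that have an equilibrium for every contiguous structure (Theorem 10). We then determine the sets that guarantee contiguous equilibrium (Corollary 11) and centralized equilibrium (Proposition 12).

**Table 1 collects the resulting classification.** Its laminar part is incomplete. We do not settle finite sets of at least three quotas that contain a close pair but no critical triple.

| Solution concept | $Q$ guarantees existence |
|---|---|
| Partition | always (due to [1]) |
| Efficient partition | if and only if $Q$ has no critical triple |
| Laminar, $Q$ has at most two elements | always |
| Laminar, $Q$ infinite | if and only if $Q$ has no close pair |
| Contiguous | if and only if $Q$ has no close pair |
| Centralized | if and only if $Q\subseteq\{1\}$ |

*Table 1: Existence and non-existence in terms of quotas.*

## 2 The Model and the Equilibrium Notions

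We mostly follow the notation of [2]. An RSG $\langle N,M,f\rangle$ has a set $N$ of $n\ge1$ agents and a finite set $M$ of resources. Each resource $i$ has a strictly increasing cost function $f_i$ with $f_i(0)=0$. An *allocation* $a$ assigns each agent to one resource. The agents on $i$ form the set $a_i$, and each of them pays $f_i(|a_i|)$.

A *profitable deviation* of a coalition $c$ reassigns its members so that none pays more and at least one pays less. An allocation is *$c$-stable* if $c$ has no profitable deviation. For a set $C$ of coalitions, called a *coalition structure*, it is *$C$-stable* if it is $c$-stable for all $c\in C$. Let $\mathcal P_{=1}(N)$ denote the set of singletons. A coalition structure $C$ is:

- an **efficient partition structure** if $C=\Pi\cup\mathcal P_{=1}(N)\cup\{N\}$ for a partition $\Pi$ of $N$;
- **laminar** if any two of its coalitions are disjoint or nested;
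- **contiguous** if the agents can be ordered on a path so that each coalition is an interval;
- **centralized** if the agents can be placed in the plane so that each coalition is the set of agents in a closed disk centered at one of its members.

Each class is contained in the next. The first inclusion is immediate, and the other two are in [2, Theorem 1].

The *minmaxcost* of the game is $\alpha=\min_a\max_i f_i(|a_i|)$. The *quota* $q_i$ is the largest integer with $f_i(q_i)\le\alpha$. Resource $i$ is of *type 1* if $f_i(q_i)=\alpha$, and of *type 2* otherwise. Let $T_1$ and $T_2$ be the corresponding sets. The *beta value* of $i\in T_1$ is $\beta_i=f_i(q_i-1)$.

**Theorem 1** (due to Anshelevich et al. [1]; see [2, Theorem 3]). *Every RSG has a Nash equilibrium. An allocation $a$ is a Nash equilibrium if and only if $|a_i|=q_i$ for all $i\in T_2$, $|a_i|\in\{q_i-1,q_i\}$ for all $i\in T_1$, and $|a_i|=q_i$ for some $i\in T_1$.*

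At a Nash equilibrium, a type 1 resource is *high* if its load is $q_i$ and *low* if its load is $q_i-1$. Unlike [2], we regard type 2 resources as neither high nor low. The number of high resources is always
$$h=n-\sum_{i\in T_1}(q_i-1)-\sum_{i\in T_2}q_i ,$$
and any $h$ resources of type 1 can be the high ones. A resource of quota 0 is used neither at a Nash equilibrium nor in a profitable deviation from one. We therefore discard such resources and assume from now on that all quotas are positive.

Given an allocation $a$ and a coalition $c$, we write $k_i=k_i(c)=|a_i\cap c|$. Our non-existence results use the following necessary condition.

**Lemma 2** (due to Caskurlu et al. [2, proof of Theorem 8]). *Let $a$ be a $c$-stable Nash equilibrium. Let $i$ be a high resource with $k_i\ge2$, and let $j$ be a low resource. Then $k_j\ge1$. If $\beta_i<\beta_j$, then $k_j\ge2$.*

*Proof.* If $k_j=0$, move one member from $i$ to $j$. It still pays $\alpha$, and the members left on $i$ gain. If $k_j=1$ and $\beta_i<\beta_j$, move two members from $i$ to $j$, and move the member on $j$ to $i$. The latter gains and no member loses. ∎

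For our existence results we need a sufficient condition. Call a Nash equilibrium *orderly for $c$* if every high resource $i$ and low resource $j$ satisfy:

- if $\beta_i=\beta_j$, then $k_i\le k_j+1$;
- if $\beta_i<\beta_j$, then $k_i\le\max\{1,k_j\}$.

When a low resource exists, put
$$\tau=\min_{j\text{ low}}k_j,\qquad \eta=\max_{i\text{ high}}k_i,\qquad \mu=\max_{i\text{ not high}}k_i .$$

**Lemma 3 (the stability test).** *A Nash equilibrium without low resources is stable for every coalition. A Nash equilibrium that has a low resource and is orderly for $c$ is $c$-stable if either*

*(i) $\eta\le\tau+1$, or*

*(ii) $\tau+2\le\eta\le2\tau+1$ and $(\eta-\tau-1)(\mu-\tau-1)<\tau(\tau+1)$.*

The proof is in Appendix A. Part (i) is essentially the argument of Hoefer et al. [6], and for identical resources it also appears in [2, Theorem 11]. Part (ii) is the new ingredient. It allows a coalition to be spread quite unevenly, and it is the source of the inequality that defines a critical triple.

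## 3 Quotas and the Existence of Equilibrium

We treat the equilibrium notions in increasing order of generality.

### 3.1 Existence and Non-Existence Results for Efficient Partition Equilibrium

We begin with the construction. It borrows two devices from [2, Example 7 and Theorem 8]: a pigeonhole argument on the partition, and a rotation of agents among three kinds of resources. To reach every critical triple, we take the third kind to consist of $y-z$ resources of type 2, and we allow only $z$ high resources.

**Example 4.** Let $(z,y,x)$ be a critical triple; note that $z\ge3$. Put
$$n_0=y(z-1)+(y-z)x+z,\qquad p=n_0+(z-1)(2z-3),\qquad \alpha=3x+1 .$$
There are $n=n_0+p(y-1)$ agents. The resources, and their costs at loads $k\ge1$, are as follows.

- $M_z$ consists of $y$ resources with cost $\alpha-3(z-k)$.
- $M_y$ consists of $p$ resources with cost $\alpha-2(y-k)$.
- $M_x$ consists of $y-z$ resources with cost $3k=\alpha-1-3(x-k)$.

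These costs are positive, because $y-z<z$ and $x(y-z)\ge z(y-1)$ give $x\ge y$. The resources can serve only $n-z$ agents at costs below $\alpha$, and they can serve all $n$ agents at costs at most $\alpha$. So $\alpha$ is indeed the minmaxcost.

The resources in $M_z$ and $M_y$ are of type 1, with quotas $z$ and $y$ and beta values $\alpha-3$ and $\alpha-2$, respectively. Those in $M_x$ are of type 2 and have quota $x$. Hence $h=z$. ◇

**Theorem 5.** *For every critical triple $(z,y,x)$, the RSG in Example 4 has an efficient partition structure $C$ for which no allocation is $C$-stable. That is, a set containing a critical triple guarantees neither efficient partition equilibrium nor laminar equilibrium.*

*Proof.* Since $y-1\le2z-3$,
$$n\le n_0+p(2z-3)=(z-1)(2p-2z+3).$$
So there is a partition $\Pi$ of $N$ into $z-1$ coalitions, each of size at most $2p-2z+3$. Let $C=\Pi\cup\mathcal P_{=1}(N)\cup\{N\}$, and suppose that $a$ is $C$-stable. Then $a$ is a Nash equilibrium with $z$ high resources. The proof has two parts.

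**(1)** No resource in $M_z$ is high.

Suppose that one is. It has $z$ agents, so two of them belong to the same coalition $c\in\Pi$. At most $z-1$ resources in $M_y$ are high, so at least $p-z+1$ are low. By Lemma 2, each of these holds at least two members of $c$. Thus $|c|\ge2(p-z+1)+2=2p-2z+4$, a contradiction.

**(2)** The grand coalition has a profitable deviation.

By (1), the high resources form a set $H\subseteq M_y$ of size $z$, and all $y$ resources in $M_z$ are low. Reassign the agents as follows.

- The $zy$ agents on $H$ move to $M_z$, with $z$ on each resource. They still pay $\alpha$.
- Of the $(y-z)x$ agents on $M_x$, exactly $z(y-1)$ move to $H$, with $y-1$ on each resource. There are enough of them because the triple is critical. Their cost falls from $\alpha-1$ to $\alpha-2$.
- The other agents on $M_x$, together with the $y(z-1)$ agents that were on $M_z$, are divided equally among the resources in $M_x$.

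The last group has
$$(y-z)x-z(y-1)+y(z-1)=(y-z)(x-1)$$
agents. Each of them now pays $\alpha-4$, instead of $\alpha-1$ or $\alpha-3$. All remaining agents are unaffected. Hence $a$ is not $N$-stable, a contradiction. ∎

For instance, the triple $(3,4,9)$ gives a game with 98 agents, 31 resources and a partition into two halves. We next show that critical triples are the only obstruction.

**Theorem 6.** *If the quotas of an RSG contain no critical triple, then every efficient partition structure $C$ admits a $C$-stable allocation. That is, for every partition there is a Pareto efficient Nash equilibrium that is also a partition equilibrium.*

*Proof.* Let $C=\Pi\cup\mathcal P_{=1}(N)\cup\{N\}$. By Lemma 3 we may assume that low resources exist. Among the Nash equilibria, choose one that lexicographically minimizes $(\Phi_1,\Phi_2,\Phi_3,\Phi_4)$, where
$$\Phi_1=\sum_{c\in\Pi}\sum_{i\in M}k_i(c)^2,\qquad \Phi_2=-\sum_{c\in\Pi}\sum_{i\in T_1}\beta_i\max\{k_i(c)-1,0\},$$
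$$\Phi_3=\sum_{i\text{ high}}q_i,\qquad \Phi_4=-\sum_{i\text{ high}}\beta_i .$$
The pair $(\Phi_1,\Phi_4)$ corresponds to the potential of Hoefer et al. [6]. The two middle terms serve to control the grand coalition. The proof has three parts.

**(1)** The allocation is $c$-stable for every $c\in\Pi$.

Fix a high resource $i$ and a low resource $j$. Moving a member of $c$ from $i$ to $j$ gives another Nash equilibrium and changes $\Phi_1$ by $2(k_j(c)-k_i(c)+1)$. Hence $k_i(c)\le k_j(c)+1$.

Call $c$ *tight* for $(i,j)$ if equality holds. For a tight coalition, the move changes $(\Phi_1,\Phi_2,\Phi_3,\Phi_4)$ by
$$(0,\ \beta_i-\beta_j,\ q_j-q_i,\ \beta_i-\beta_j)\quad\text{if }k_j(c)\ge1,$$
$$(0,\ 0,\ q_j-q_i,\ \beta_i-\beta_j)\quad\text{if }k_j(c)=0 .$$
Minimality therefore gives:

- (a) If a tight coalition has $k_j(c)\ge1$, then either $\beta_i>\beta_j$, or $\beta_i=\beta_j$ and $q_i\le q_j$.
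- (b) If a tight coalition has $k_j(c)=0$, then either $q_i<q_j$, or $q_i=q_j$ and $\beta_i\ge\beta_j$.

The inequality $k_i(c)\le k_j(c)+1$ and (a) show that the allocation is orderly for $c$ and satisfies condition (i) of Lemma 3.

**(2)** The allocation is orderly for $N$. Moreover, if $i$ is high, $j$ is low and $q_i>q_j$, then $q_i\le2q_j-2$.

Here $k_i(N)=q_i$ and $k_j(N)=q_j-1$. If $q_i<q_j$, both orderliness conditions hold. If $q_i\ge q_j$, then $k_i(N)>k_j(N)$, so some coalition in $\Pi$ is tight for $(i,j)$.

Suppose that $q_i=q_j$. Whichever of (a) and (b) applies gives $\beta_i\ge\beta_j$. Since $k_i(N)=k_j(N)+1$, the orderliness conditions hold.

Suppose that $q_i>q_j$. By (b), every tight coalition has $k_j(c)\ge1$. Then (a) gives $\beta_i>\beta_j$, so the orderliness conditions are vacuous. Furthermore, every $c\in\Pi$, tight or not, satisfies $k_i(c)\le2k_j(c)$. Summing over $\Pi$ gives $q_i\le2(q_j-1)$.

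**(3)** The allocation is $N$-stable.

Let $z$ be the smallest quota of a low resource, $y$ the largest quota of a high resource, and $x$ the largest quota of all. For the coalition $N$ we have $\tau=z-1$, $\eta=y$ and $\mu\le x$. If $y\le z$, Lemma 3(i) applies.

Otherwise $(z,y)$ is a close pair by (2), so $\tau+2\le\eta\le2\tau$. Since $(z,y,x)$ is not critical, $x(y-z)<z(y-1)$. Subtracting $z(y-z)$ from both sides gives the strict inequality in
$$(\eta-\tau-1)(\mu-\tau-1)\le(y-z)(x-z)<z(z-1)=\tau(\tau+1).$$
So Lemma 3(ii) applies. ∎

**Corollary 7.** *A set $Q$ guarantees efficient partition equilibrium if and only if it contains no critical triple. In particular, $\{z,\dots,2z+1\}$ guarantees it for every $z\ge1$, while $\{z,\dots,2z+2\}$ does not for any $z\ge4$.*

*Proof.* The first claim combines Theorems 5 and 6. A critical triple $(z,y,x)$ satisfies
$$x-z\ge\frac{z(z-1)}{y-z}\ge\frac{z(z-1)}{z-2}>z+1,$$
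so $x\ge2z+2$. For $z\ge4$, the triple $(z,2z-2,2z+2)$ is critical because $(z-2)(z+2)\ge z(z-1)$. ∎

As an illustration, $\{7,8,x\}$ guarantees efficient partition equilibrium exactly when $x\le48$. So the third quota of a counterexample with quotas 7 and 8, which is 53 in [2], can be as small as 49 but no smaller.

### 3.2 Existence and Non-Existence Results for Laminar Equilibrium

Example 4 and the counterexample of [2] both use three cost functions. The next theorem shows that deeper hierarchies cannot reduce this number. Its proof, given in Appendix B, rests on a weighted counterpart of the two-color theorem of [2].

**Theorem 8.** *If an RSG has at most two distinct positive quotas, then every laminar coalition structure $C$ admits a $C$-stable Nash equilibrium. In particular, this holds in every RSG with at most two distinct cost functions.*

The theorem places no bound on the number of resources, and resources with the same quota may have different cost functions. At the other extreme, once unboundedly large quotas are allowed, laminar equilibrium is no easier to guarantee than contiguous equilibrium.

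**Corollary 9.** *An infinite set $Q$ guarantees laminar equilibrium if and only if it contains no close pair.*

*Proof.* A close pair forms a critical triple with every sufficiently large $x\in Q$, and then Theorem 5 applies. If there is no close pair, then $Q$ guarantees contiguous equilibrium by Corollary 11 below, and every laminar structure is contiguous. ∎

We do not know whether the absence of critical triples guarantees laminar equilibrium for every finite $Q$.

### 3.3 Existence and Non-Existence Results for Contiguous and Centralized Equilibrium

Contiguous equilibria exist for identical resources, and they can fail for two resources with quotas 3 and 4 [2, Theorems 11 and 13]. Here the boundary can be drawn game by game.

**Theorem 10.** *An RSG has a $C$-stable allocation for every contiguous coalition structure $C$ if and only if there is a set $H\subseteq T_1$ of size $h$ such that all $i\in H$ and $j\in T_1\setminus H$ satisfy:*

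- *$q_j\ge q_i$;*
- *if $\beta_i<\beta_j$, then $q_j\ge2q_i-1$.*

*Proof.* We prove the two directions in turn.

**(1)** The condition is necessary.

Let $C$ consist of all intervals of a path on the agents, and let $a$ be $C$-stable. Since $C$ contains the singletons, $a$ is a Nash equilibrium. Let $H$ be its set of high resources, and fix $i\in H$ and $j\in T_1\setminus H$.

The $q_i$ agents on $i$ leave $q_i-1$ gaps between them on the path. Apply Lemma 2 to a gap together with its two end agents. It shows that each gap contains an agent on $j$, and at least two if $\beta_i<\beta_j$. Hence $q_j-1\ge q_i-1$, and in the latter case $q_j-1\ge2(q_i-1)$.

**(2)** The condition is sufficient.

We replace the round robin of [2] by the standard device of merging evenly spaced sequences. Fix an irrational $\xi\in(0,1)$, and place tokens in $[0,1]$ as follows.

- Each $i\in H$ with $q_i\ge2$ has tokens at $\ell/(q_i-1)$ for $\ell=0,\dots,q_i-1$. If $q_i=1$, it has one token at 0.
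- Each $j\in T_1\setminus H$ with $q_j\ge2$ has tokens at $(\ell+\xi)/(q_j-1)$ for $\ell=0,\dots,q_j-2$. If $q_j=1$, it has none.
- Each $i\in T_2$ has $q_i$ tokens at 0.

There are $n$ tokens. Sort them by position, breaking ties arbitrarily. Hand them out in this order along a path on which every coalition of $C$ is an interval. The result is a Nash equilibrium whose set of high resources is $H$.

Fix $c\in C$, a high resource $i$ and a low resource $j$. By Lemma 3(i), it suffices to show that $k_i\le k_j+1$, and that $k_i\le\max\{1,k_j\}$ when $\beta_i<\beta_j$. Both are clear if $k_i\le1$.

If $k_i\ge2$, then $q_j\ge q_i\ge2$, and $c$ holds all tokens strictly between its first and last tokens of $i$. These two have rational positions at distance $(k_i-1)/(q_i-1)$. The tokens of $j$ have irrational positions spaced $1/(q_j-1)$ apart. Therefore
$$k_j\ge\left\lfloor (k_i-1)\,\frac{q_j-1}{q_i-1}\right\rfloor .$$
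This is at least $k_i-1$. If $\beta_i<\beta_j$, it is at least $2(k_i-1)\ge k_i$. ∎

**Corollary 11.** *A set $Q$ guarantees contiguous equilibrium if and only if it contains no close pair.*

*Proof.* Suppose that there is no close pair. Order $T_1$ by increasing quota, breaking ties by decreasing beta value, and let $H$ consist of the first $h$ resources. For $i\in H$ and $j\in T_1\setminus H$ we have $q_i\le q_j$. If $\beta_i<\beta_j$, then $q_i<q_j$, and so $q_j\ge2q_i-1$. Thus Theorem 10 applies.

Conversely, let $(z,y)$ be a close pair. Take $z+y-1$ agents and two resources, with costs $3y-3(z-k)$ and $3y-2(y-k)$ at loads $k\ge1$. Both are of type 1, their quotas are $z$ and $y$, the first has the smaller beta value, and $h=1$. Neither choice of $H$ satisfies Theorem 10. ∎

The last row of Table 1 follows from two planar configurations in [2].

**Proposition 12.** *A set $Q$ guarantees centralized equilibrium if and only if $Q\subseteq\{1\}$.*

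*Proof.* If all quotas are 1, Lemma 3(i) shows that every Nash equilibrium is stable for all coalitions. For each $q\ge2$ we give a counterexample with identical resources of quota $q$. All singletons are viable, so only Nash equilibria need to be considered.

For $q=2$, take three resources and four agents at the corners of a unit square. The unit disks centered at the agents give all four triples. Some triple contains both agents on the high resource, and it then misses a low resource. By Lemma 2 it can deviate profitably.

For $q\ge3$, take two resources and $2q-1$ agents. Place agents $1,\dots,5$ at $(4,4)$, $(4,3)$, $(1,3)$, $(0,1.5)$ and $(2,0)$. Disks centered at agents $1,3,5,1$ give the coalitions $\{1,2\}$, $\{3,4\}$, $\{4,5\}$, $\{1,2,3,5\}$, respectively. Place the other agents in $q-3$ viable pairs, far from these five and from one another.

By Lemma 2, at a stable allocation no viable pair lies entirely on the high resource. Hence at least three of the agents $1,\dots,5$ are on it, and they must be $\{1,3,5\}$ or $\{2,3,5\}$. So $\{1,2,3,5\}$ has three members on the high resource and one on the low resource. Exchanging two of the former for the latter benefits the member who stays and hurts none. ∎

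## Appendix A

*Proof of Lemma 3.* Suppose that $c$ has a profitable deviation. For a real number $t$, let $\Delta(t)$ be the resulting change in the number of members of $c$ who pay more than $t$. Then $\Delta(t)\le0$ for all $t$, and $\Delta(t)<0$ for some $t<\alpha$.

No load exceeds its quota after the deviation, since otherwise a member would pay more than $\alpha$. So only low resources can gain load, and each gains at most one agent. If there is no low resource, then no load changes and $\Delta$ vanishes identically, a contradiction. This proves the first claim. The rest of the proof has three parts.

**(1)** We bound $\Delta$ from below.

The resources whose loads change fall into four sets:

- $R$, the low resources whose load rises by one;
- $A$, the high resources whose load falls by one;
- $A'$, the high resources whose load falls by at least two;
- $W$, the low or type 2 resources whose load falls.

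The total load is preserved, so
$$E:=|R|-|A|\ge2|A'|+|W| .$$

For $t<\alpha$, let $R_t$ and $A_t$ consist of the resources in $R$ and $A$ with beta value at most $t$, and put $d(t)=|R_t|-|A_t|$. A resource $j\in R$ contributes $k_j+1$ to $\Delta(t)$ if $j\in R_t$, and $1$ otherwise. A resource $i\in A$ contributes $-k_i$ if $i\in A_t$, and $-1$ otherwise. A resource in $A'$ contributes at least $-\eta$, and one in $W$ at least $-\mu$. Hence
$$\Delta(t)\ge E+\sum_{j\in R_t}k_j-\sum_{i\in A_t}(k_i-1)-\eta|A'|-\mu|W| .\tag{$*$}$$
If $A'=W=\emptyset$, then $E=0$ and $(*)$ is an equality.

Let $t^*$ be the largest value below $\alpha$ taken by any cost function. Then $R_{t^*}=R$ and $A_{t^*}=A$. At $t=t^*$ the term $\mu|W|$ can be dropped from $(*)$, because resources in $W$ cost at most $t^*$ both before and after the deviation.

**(2)** Condition (i) leads to a contradiction.

Since $k_j\ge\tau$ on $R$ and $\eta\le\tau+1$,
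$$0\ge\Delta(t^*)\ge(\tau+1)(E-|A'|)\ge(\tau+1)(|A'|+|W|).$$
So $A'=W=\emptyset$ and $|A|=|R|$. Now $\Delta(t^*)\le0$ forces $k_j=\tau$ on $R$ and $k_i=\tau+1$ on $A$. Thus $\Delta(t)=\tau\,d(t)$ for all $t<\alpha$.

If $\tau=0$, this is zero. If $\tau\ge1$, orderliness gives $\beta_j\le\beta_i$ for all $j\in R$ and $i\in A$, so $d(t)\ge0$. In both cases $\Delta$ is never negative, a contradiction.

**(3)** Condition (ii) leads to a contradiction.

Note that (ii) implies $\tau\ge1$. Choose $t_0<\alpha$ maximizing $d$, and put $D=d(t_0)$ and $U=D-E$. Since $d(t^*)=E$, we have $U\ge0$. We form disjoint pairs $(i,j)\in A\times R$ with $\beta_i\le\beta_j$.

- For every $t<t_0$ we have $d(t)\le d(t_0)$, so at least as many resources of $R$ as of $A$ have their beta value in $(t,t_0]$. Taking $A_{t_0}$ in decreasing order of beta value, we can therefore give each $i\in A_{t_0}$ its own partner in $R_{t_0}$.
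- For every $t\in(t_0,\alpha)$, at least as many resources of $A$ as of $R$ have their beta value in $(t_0,t]$. Taking $R\setminus R_{t_0}$ in increasing order of beta value, we can give each of its resources its own partner in $A\setminus A_{t_0}$.

This leaves $D$ resources of $R$ unpaired, all in $R_{t_0}$. It leaves $U$ resources of $A$ unpaired, none in $A_{t_0}$. By orderliness and $k_j\ge\tau\ge1$, every pair satisfies $k_j-(k_i-1)\ge0$, with strict inequality if $\beta_i<\beta_j$.

Apply $(*)$ at $t_0$ and at $t^*$, and discard the contributions of the pairs. Using $D=E+U$, $E\ge2|A'|+|W|$ and $\eta\le2\tau+1$, we obtain
$$0\ge E+\tau D-\eta|A'|-\mu|W|\ \ge\ |A'|+\tau U-(\mu-\tau-1)|W| ,$$
$$0\ge E+\tau D-(\eta-1)U-\eta|A'|\ \ge\ |A'|-(\eta-\tau-1)U+(\tau+1)|W| .$$
Multiply the first line by $\eta-\tau-1>0$ and the second by $\tau>0$, and add. The terms in $U$ cancel, leaving
$$0\ge(\eta-1)|A'|+\bigl[\tau(\tau+1)-(\eta-\tau-1)(\mu-\tau-1)\bigr]|W| .$$
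Both coefficients are positive by (ii). Hence $A'=W=\emptyset$ and $E=0$. The first of the two lines now gives $U=0$, so every resource in $A\cup R$ is paired.

Consequently $\Delta(t^*)$ is the sum of the nonnegative numbers $k_j-(k_i-1)$ over all pairs. Since $\Delta(t^*)\le0$, each of these numbers is zero, so every pair has $\beta_i=\beta_j$. Then $(*)$, which is now an equality, shows that $\Delta(t)=0$ for all $t<\alpha$. This is a contradiction. ∎

## Appendix B

We prove Theorem 8 in two stages. We first color the agents black or white to decide which of the two quotas they use. We then distribute each color by the round robin of [2]. The two-color theorem of [2, Appendix B] splits every coalition almost evenly. Here the split must reflect the number of resources of each quota, and it must be biased toward the larger quota.

Let $C$ be laminar. We may assume that it contains $N$ and all singletons. Then every non-singleton coalition in $C$ is partitioned by its *children*, the maximal coalitions of $C$ properly contained in it.

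Fix positive integers $u$ and $v$. Given a coloring, let $b(c)$ be the number of black members of $c$ divided by $u$. Let $w(c)$ be the number of white members divided by $v$.

**Lemma 13.** *Suppose that $c\in C$ satisfies $\lceil w(c)\rceil>\lfloor b(c)\rfloor$. Then some white member of $c$ can be recolored black so that afterwards*
$$\lceil b(c')\rceil\le\lfloor w(c')\rfloor+1$$
*for every $c'\in C$ with $c'\subseteq c$ that contains this member. The same holds with the two colors exchanged.*

*Proof.* Ceilings are subadditive and floors are superadditive. So if a non-singleton coalition satisfies $\lceil w\rceil>\lfloor b\rfloor$, then one of its children does too. Descend in this way from $c$ to a singleton. Its agent is white, because $\lceil w\rceil>0$ there. Recolor this agent.

The coalitions $c'$ in the statement are exactly those visited in the descent. For each of them,
$$\lceil b_{\rm new}\rceil=\lfloor b_{\rm old}\rfloor+1\le\lceil w_{\rm old}\rceil=\lfloor w_{\rm new}\rfloor+1 .$$
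The argument is symmetric in the colors. ∎

**Theorem 14 (the weighted two-color theorem).** *There is a coloring such that every $c\in C$ satisfies*
$$\lceil w(c)\rceil\le\max\{1,\lfloor b(c)\rfloor\}\tag{L}$$
*and*
$$\lceil b(c)\rceil\le2\lfloor w(c)\rfloor+1 .\tag{U}$$

*Proof.* We show by induction on $|c|$ that each $c\in C$ can be colored so that (L) and (U) hold for all coalitions of $C$ contained in $c$, and in addition
$$b(c)\le2\lfloor w(c)\rfloor .\tag{U$^+$}$$
A singleton is colored white. For any other $c$, combine the colorings of its children. Then (U$^+$) holds for $c$, since floors are superadditive.

As long as (L) fails for $c$, we have $\lceil w(c)\rceil\ge2$ and $\lceil w(c)\rceil>\lfloor b(c)\rfloor$, and we recolor an agent using Lemma 13. Such a step preserves (L) wherever it held. By the lemma, it also preserves (U) for all coalitions contained in $c$. After the step $\lfloor w(c)\rfloor\ge1$, so
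$$b(c)\le\lfloor w(c)\rfloor+1\le2\lfloor w(c)\rfloor ,$$
and (U$^+$) is preserved too. The number of white agents decreases at every step, so (L) eventually holds for $c$. ∎

*Proof of Theorem 8.* The case of a single quota follows from Corollary 11. So let the quotas be $z<y$. Let $M_y$ and $M_z$ be the sets of resources, of either type, with these quotas. Put $u=|M_y|$ and $v=|M_z|$. By Lemma 3 we may assume that $h<|T_1|$. The proof has three parts.

**(1)** We choose candidate sets of high resources.

Rank $T_1$ by decreasing beta value, breaking ties in favor of $M_z$ and otherwise arbitrarily. Let $t_1$ be the number of resources of $M_y$ among the first $h$. Let $t_0=\max\{0,\,h-|T_1\cap M_z|\}$, so that $t_0\le t_1$.

For $t_0\le t\le t_1$, let $H_t$ consist of the first $t$ resources of $T_1\cap M_y$ and the first $h-t$ resources of $T_1\cap M_z$. Any $i\in H_t$ and $j\in T_1\setminus H_t$ satisfy:

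- (a) If $i$ and $j$ have the same quota, or if $t=t_1$, then $\beta_i\ge\beta_j$.
- (b) If $i\in M_y$ and $j\in M_z$, then $\beta_i>\beta_j$. Indeed, $i\in H_{t_1}$ and $j\notin H_{t_1}$, so $i$ is ranked before $j$ although ties favor $j$.
- (c) If $t=t_0$, the case $i\in M_y$, $j\in M_z$ does not occur.

A Nash equilibrium with high set $H_t$ has $s_t=uy-|T_1\cap M_y|+t$ agents on $M_y$. The numbers $s_{t_0},\dots,s_{t_1}$ are consecutive integers.

**(2)** We turn a coloring with $s_t$ black agents into an allocation.

Fix a path on which every coalition of $C$ is an interval. Going along the path, deal the black agents cyclically to the resources of $M_y$, with the resources in $H_t\cup T_2$ first in the cycle. Deal the white agents to $M_z$ in the same way. This gives a Nash equilibrium with high set $H_t$. Every $c\in C$ satisfies
$$\lfloor b(c)\rfloor\le k_i\le\lceil b(c)\rceil\quad(i\in M_y),\qquad \lfloor w(c)\rfloor\le k_i\le\lceil w(c)\rceil\quad(i\in M_z).$$
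Together with (a) and (b), this shows that orderliness needs to be checked only for a high $i\in M_z$ and a low $j\in M_y$. For such a pair it follows from (L). If $t=t_1$, then by (a) it already follows from the weaker condition
$$\lceil w(c)\rceil\le\lfloor b(c)\rfloor+1 .\tag{L$'$}$$

If (L$'$) and (U) both hold, then $k_i\le2k_j+1$ for any two resources, and so $\eta,\mu\le2\tau+1$. Then either $\eta\le\tau+1$, or $\tau+2\le\eta\le2\tau+1$ and
$$(\eta-\tau-1)(\mu-\tau-1)\le\tau^2<\tau(\tau+1).$$
By Lemma 3, orderliness together with (L$'$) and (U) therefore implies $c$-stability.

**(3)** We adjust the number of black agents.

Take the coloring of Theorem 14, and let $s$ be its number of black agents.

*Case 1: $s_{t_0}\le s\le s_{t_1}$.* Choose $t$ with $s_t=s$. Conditions (L) and (U) hold, and (L) implies (L$'$). So the allocation of part (2) is $C$-stable.

*Case 2: $s<s_{t_0}$.* Recolor arbitrary white agents until $s_{t_0}$ agents are black, and use $t=t_0$. Condition (L) is preserved, so the allocation is orderly for every $c\in C$. By (c), a high resource $i$ and a low resource $j$ either have the same quota or satisfy $i\in M_z$ and $j\in M_y$. In both cases $k_i\le k_j+1$. So Lemma 3(i) shows that the allocation is $C$-stable.

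*Case 3: $s>s_{t_1}$.* As long as more than $s_{t_1}$ agents are black,
$$b(N)>\frac{s_{t_1}}{u}\ge y-1\ge z\ge\frac{n-s_{t_1}}{v}>w(N).$$
So Lemma 13, with the colors exchanged, applies to $N$. It recolors a black agent white so that every coalition containing this agent satisfies (L$'$). The other coalitions are unchanged, and turning an agent white preserves (U).

We repeat this step until exactly $s_{t_1}$ agents are black. Conditions (L$'$) and (U) then hold for all $c\in C$. With $t=t_1$, part (2) shows that the allocation is $C$-stable. ∎
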